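# A Short Convergence Proof for Distributed Annealing in Non-convex Aggregative Games: A Truncated Variance Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of weak convergence for the distributed annealing algorithm of Wang, Geng, Chen and Zhao. Their theorem is false as printed, as a quadratic two-agent game shows. We prove it with the two hypotheses that their argument uses without stating: the drift is the gradient of the function defining the Gibbs measures, and the annealing constant is large enough. No annealing theorem is quoted. The proof rests on a truncated variance that is monotone in the temperature, and it gives a better constant than the Gelfand–Mitter theorem it replaces. With one more tracking variable, the same proof gives convergence to the social optimum, whether or not the game has a potential.

**Index Terms:** aggregative game, annealing, weak convergence, social optimum, Poincaré inequality.

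## I. Introduction

In an aggregative game, each agent's cost depends on its own decision and on the average decision of the network. Koshal, Nedić and Shanbhag [2] compute Nash equilibria of such games by letting every agent track that average. Li, Xie and Hong [3] minimize a strongly convex social cost by also tracking an average of gradients. For non-convex costs, Wang, Geng, Chen and Zhao [1] add slowly vanishing Gaussian noise. Their main result, [1, Theorem 2], asserts that the iterates converge weakly to the zero-temperature limit of a family of Gibbs measures.

Their proof follows Swenson, Kar, Poor and Moura [4]. It derives an almost sure tracking rate from two lemmas of [5], truncates the error by Egorov's theorem, and quotes the theorem of Gelfand and Mitter [6]. The difficulty lies in that theorem, which in turn rests on the large-deviation analysis of Chiang, Hwang and Sheu [7].

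Annealing has also been studied through functional inequalities. For diffusions, the critical cooling constant is reached in [8]–[11]. For recursions with exact gradients, Tang and Zhou [12] use a low-temperature logarithmic Sobolev inequality for Morse functions. Jia and Ouyang [13] treat noisy function values by reduction to [7]. Closest in method is the work of Wang and Zhu [14] on the diffusion and an implicit scheme. They compare annealing on a final time window with a reflected diffusion at a frozen temperature. This needs confinement and smoothing estimates, and it loses a factor $3/2$ in the constant.

The contributions of this paper are the following.

(a) We show that [1, Theorem 2] is false as printed (Example 1), so only a corrected form can be proved. Theorem 2 covers every case in which the reduction to [6] made in [1] is valid, with fewer growth conditions and a constant no larger than that of [6]. It also covers a modified algorithm that does reach the social optimum.

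(b) We prove Theorem 2 from second-moment bounds and three classical facts (Lemma 1). The proof needs no large deviations, logarithmic Sobolev inequality, heat-kernel bound, reflection or almost sure tracking rate. Its main device, which we have not seen elsewhere, is the monotone functional (11).

The other ingredients are borrowed. Comparison with a diffusion on a final window comes from [6], [7]. The path argument in Lemma 3 goes back to [8] and appears with chains of balls in [14]. Poincaré inequalities with a remainder come from [15] and were applied to annealing in [10]. The use of Girsanov's theorem and Pinsker's inequality for Langevin recursions follows [16]. The second tracking variable is that of [3].

Section II collects the classical facts and formulates the problem. Section III states the algorithms, and Section IV proves their convergence. Section V gives the counterexamples, and Section VI concludes.

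## II. Preliminaries

This section states the results used without proof and describes the network and the game.

### A. Preliminaries

We write $\Rightarrow$ for weak convergence and $\pi(f)=\int f\,d\pi$. The letter $C$ denotes positive constants that may change from line to line and never depend on time indices.

Let $U:\mathbb R^N\to[0,\infty)$ have a Lipschitz gradient, with $\int e^{-U}dz<\infty$. For $\theta\ge1$, let $\pi_\theta$ be the probability measure proportional to $e^{-\theta U}dz$. Let $P^\theta_t$ be the transition semigroup of
$$dX=-\nabla U(X)\,dt+\sqrt{2/\theta}\,dW .$$

**Lemma 1 (classical facts).**

(a) *Poincaré inequality.* If $D$ is a ball and $u_D$ is the Lebesgue mean of $u\in H^1(D)$, then $\int_D(u-u_D)^2\le C_D\int_D|\nabla u|^2$.

(b) *Energy identity* ([17]; see [18] for non-smooth $U$). For bounded Borel $f$, the map $t\mapsto P_t^\theta f$ is continuous in $L^2(\pi_\theta)$, and $\pi_\theta(P_t^\theta f)=\pi_\theta(f)$. For $t>0$ we have $P^\theta_tf\in H^1(\pi_\theta)$ and
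$$\frac d{dt}\operatorname{Var}_{\pi_\theta}(P_t^\theta f)=-\frac2\theta\,\pi_\theta\big(|\nabla P_t^\theta f|^2\big).$$

(c) *Girsanov–Pinsker bound.* Let $W$ be a Brownian motion in some filtration, $b$ a progressively measurable square-integrable process, and $\sigma>0$ a deterministic step function. Suppose that
$$dY=-b_t\,dt+\sigma_t\,dW,\qquad dX=-\nabla U(X)\,dt+\sigma_t\,dW,$$
with $X_0=Y_0$ measurable at time $0$. Then every Borel $f$ with values in $[0,1]$ satisfies
$$|\mathbb Ef(Y_T)-\mathbb Ef(X_T)|^2\le\frac14\int_0^T\sigma_t^{-2}\,\mathbb E|b_t-\nabla U(Y_t)|^2\,dt .$$

In (c), $Y$ solves the equation of $X$ with $W$ replaced by $W+\int\sigma^{-1}(\nabla U(Y)-b)\,dt$. Given $Y_0$, the relative entropy of this path with respect to Wiener measure is at most half the expected energy of the added drift [19, Section 2]. Pinsker's inequality then gives the stated form.

The agents $1,\dots,n$, with $n\ge2$, communicate at time $k$ over a random undirected graph with Laplacian $L^k$. Let $\mathcal H^k$ be the $\sigma$-algebra generated by all graphs and noises with time index less than $k$.

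**Assumption 1.** The $L^k$ are identically distributed, $L^k$ is independent of $\mathcal H^k$, and $\lambda_2(\mathbb EL^k)>0$.

### B. Problem Formulation

Agent $i$ chooses $x_i\in\mathbb R^d$ and pays $g_i(x_i,\bar x)$, where $\bar x=\frac1n\sum_jx_j$. Put $N=nd$ and $x=(x_1,\dots,x_n)\in\mathbb R^N$.

**Definition 1.** A *social optimum* is a global minimizer of $S(x)=\sum_ig_i(x_i,\bar x)$.

**Assumption 2.** The partial gradients $\nabla_1g_i$ and $\nabla_2g_i$ are Lipschitz on $\mathbb R^d\times\mathbb R^d$.

These are Assumptions 1 and 2(a),(b) of [1].

## III. Algorithm Design

This section recalls the algorithm of [1] and introduces the modified one.

Let $Q^k=I-\beta_kL^k\otimes I_d$. Both algorithms start from a deterministic $v^0=x^0$ and iterate
$$s^k=Q^kv^k,\tag{1}$$
$$x^{k+1}=x^k-\alpha_k(p^k+\varsigma^k)+\gamma_k\iota^k,\tag{2}$$
$$v^{k+1}=s^k+x^{k+1}-x^k.\tag{3}$$
They differ in the direction $p^k$, which estimates a vector field $F$ at $x^k$.

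**Algorithm 1 (distributed annealing [1]).** The direction and the field are
$$p_i^k=\nabla_1g_i(x_i^k,s_i^k)+\tfrac1n\nabla_2g_i(x_i^k,s_i^k),$$
$$F_i(x)=\nabla_1g_i(x_i,\bar x)+\tfrac1n\nabla_2g_i(x_i,\bar x).$$

**Algorithm 2 (with gradient tracking).** Put $q_i^k=\nabla_2g_i(x_i^k,v_i^k)$ and $y^0=q^0$, and let
$$p_i^k=\nabla_1g_i(x_i^k,s_i^k)+y_i^k,\qquad y^{k+1}=Q^ky^k+q^{k+1}-q^k.$$
The field is $F=\nabla S$, that is, $F_i(x)=\nabla_1g_i(x_i,\bar x)+\frac1n\sum_j\nabla_2g_j(x_j,\bar x)$.

In both cases $F$ is Lipschitz. As in [1], for large $k$ the step sizes are
$$\alpha_k=\frac{c_\alpha}k,\qquad\beta_k=\frac{c_\beta}{k^{\tau_\beta}},\qquad\gamma_k=\frac{c_\gamma}{\sqrt{k\log\log k}},$$
with positive constants and $0<\tau_\beta<\frac12$. Throughout, the noises satisfy two conditions.

(a) $\mathbb E[\varsigma^k\mid\mathcal H^k]=0$ and $\sup_k\mathbb E|\varsigma^k|^2<\infty$.

(b) $\iota^k$ is standard Gaussian in $\mathbb R^N$ and independent of $\mathcal H^k$.

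The initialization $v^0=x^0$ and the independence in (b) are implicit in [1].

**Assumption 3.**

(a) There are $m,m'>0$ such that $\langle F(z),z\rangle\ge m|z|^2-m'$ for all $z$.

(b) $F=\nabla U$ for a function $U$ with $\min U=0$.

(c) The measures $\pi_\theta$ have a weak limit $\pi$ as $\theta\to\infty$.

For Algorithm 1, condition (b) says that the game has a potential. For Algorithm 2 it holds automatically, with $U=S-\min S$.

By (a), $U$ grows at least quadratically. Hence its sublevel sets are compact and $\int e^{-U}<\infty$. The measure $\pi$ is carried by $\{U=0\}$, because $\pi_\theta(U>2\delta)\le C_\delta e^{-\delta\theta}$ for each $\delta>0$.

## IV. Main Results

We first bound the tracking error and then prove weak convergence. Inequalities involving a time index are meant for all large values of that index.

### A. Mean-square and almost sure convergence of $s_i^k$

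Write $\tilde z=z-\mathbf 1_n\otimes\bar z$ and $\Delta^k=x^{k+1}-x^k$. Since $Q^k$ preserves averages, $\bar s^k=\bar v^k=\bar x^k$ and
$$\tilde s^k=Q^k\tilde v^k,\qquad\tilde v^{k+1}=Q^k\tilde v^k+\tilde\Delta^k.\tag{4}$$
The Laplacians are bounded, so $0\preceq Q^k\preceq I$. In particular, $|s_i^k-\bar x^k|\le|\tilde v^k|$ and $(Q^k)^2\preceq Q^k$. Put $\mu=\lambda_2(\mathbb EL^k)/2$. By Assumption 1, every square-integrable $\mathcal H^k$-measurable $z$ satisfies
$$\mathbb E|Q^k\tilde z|^2\le(1-2\mu\beta_k)\,\mathbb E|\tilde z|^2.\tag{5}$$

**Lemma 2.** Let Assumptions 1, 2 and 3(a) hold, and put $\rho=1-2\tau_\beta$. For either algorithm,
$$\mathbb E|x^k|^2\le C,\qquad\mathbb E|\tilde v^k|^2+\mathbb E|p^k-F(x^k)|^2\le Ck^{-\rho}.$$

*Proof.* Apply $|a+b|^2\le(1+t)|a|^2+(1+1/t)|b|^2$ with $t=\mu\beta_k$ to (4). By (5),
$$\mathbb E|\tilde v^{k+1}|^2\le(1-\mu\beta_k)\mathbb E|\tilde v^k|^2+C\beta_k^{-1}\mathbb E|\Delta^k|^2.\tag{6}$$
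For Algorithm 1, put $B_k=\mathbb E|\tilde v^k|^2$.

For Algorithm 2, we have $\bar y^k=\bar q^k$ and $|q^{k+1}-q^k|\le C(|\Delta^k|+\beta_k|\tilde v^k|)$. So $\tilde y$ also satisfies (6), with the additional term $C\beta_k\mathbb E|\tilde v^k|^2$. Put $B_k=\mathbb E|\tilde v^k|^2+\eta\,\mathbb E|\tilde y^k|^2$, where $\eta>0$ satisfies $\eta C\le\mu/2$.

In both cases, (6) and Assumption 2 give
$$B_{k+1}\le(1-\tfrac\mu2\beta_k)B_k+C\beta_k^{-1}\mathbb E|\Delta^k|^2,\qquad\mathbb E|p^k-F(x^k)|^2\le CB_k.\tag{7}$$

Let $A_k=\mathbb E|x^k|^2$. All $A_k$ and $B_k$ are finite, since the updates grow at most linearly. By (2),
$$\mathbb E|\Delta^k|^2\le Ck^{-1}+Ck^{-2}(A_k+B_k),$$
$$A_{k+1}=A_k-2\alpha_k\mathbb E\langle x^k,p^k\rangle+\mathbb E|\Delta^k|^2.$$
Assumption 3(a) and (7) give $\mathbb E\langle x^k,p^k\rangle\ge\frac34mA_k-C(1+B_k)$. Hence, for one constant $C_1$,
$$A_{k+1}\le(1-m\alpha_k)A_k+C_1\alpha_k(1+B_k),\tag{8}$$
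$$B_{k+1}\le(1-\tfrac\mu2\beta_k)B_k+C_1\beta_kk^{-\rho}(1+A_k+B_k).\tag{9}$$

Beyond an index that does not depend on $R\ge1$, these inequalities preserve the pair of bounds $A_k\le2C_1R/m$ and $B_k\le R$. Taking $R$ large shows that both sequences are bounded.

The last term of (9) is therefore at most $C\beta_kk^{-\rho}$. Since $1-\frac\mu4\beta_k\le(k/(k+1))^\rho$, induction gives $B_k\le R'k^{-\rho}$ for a sufficiently large $R'\ge4C/\mu$. ∎

Lemma 2 is all that weak convergence requires. It also yields the almost sure rate stated in [1, Theorem 1].

**Theorem 1.** Let Assumptions 1, 2 and 3(a) hold, and let $0\le\tau<\frac12-\tau_\beta$. For either algorithm and every $i$, $k^\tau|s_i^k-\bar x^k|\to0$ almost surely.

*Proof.* Choose $\delta>0$ with $\tau+\tau_\beta+2\delta<\frac12$. The term $\alpha_k(p^k+\varsigma^k)$ has second moment $O(k^{-2})$, and $\iota^k$ is Gaussian. By the Borel–Cantelli lemma, $|\Delta^k|=O(k^{\delta-1/2})$ almost surely.

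Iterating (4) over $r=\lceil k^{\tau_\beta+\delta}\rceil$ steps gives
$$|\tilde v^k|\le|Q^{k-1}\cdots Q^{k-r}\tilde v^{k-r}|+\sum_{j=k-r}^{k-1}|\Delta^j|.$$
By (5), the first term has second moment at most $C\exp(-2\mu c_\beta k^\delta)$, so it is almost surely $O(1/k)$. The sum is almost surely $O(k^{\tau_\beta+2\delta-1/2})$. ∎

Assumption 3(a) is absent from [1, Theorem 1]. Example 2 shows that it cannot simply be dropped.

### B. Weak convergence

Let Assumptions 2 and 3 hold, and fix a minimizer $z^*$ of $U$. The *depth* of $U$ is
$$H=\sup_z\big(E(z)-U(z)\big),\qquad E(z)=\inf_\phi\max_tU(\phi(t)),\tag{10}$$
where $\phi$ ranges over continuous paths from $z$ to $z^*$. It is finite, because outside a fixed ball $U$ decreases along rays toward the origin.

Fix a level $M>0$. For $\theta\ge1$ and Borel $u:\mathbb R^N\to[0,1]$, define the *truncated variance*
$$\Phi_\theta(u)=\min_{0\le a\le1}\int\Big[(u-a)^2-\mathbf 1_{\{U>M\}}\Big]\,e^{\theta(M-U)}\,dz.\tag{11}$$
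The minimum is attained at $a=\pi_\theta(u)$, and it may be negative.

**Lemma 3.**

(a) $\Phi_\theta(u)$ is nondecreasing in $\theta$.

(b) For each $h>H$ there is $C=C(U,M,h)$ such that, with $\kappa(\theta)=e^{-\theta h}/(C\theta)$,
$$\Phi_\theta(P_t^\theta u)\le e^{-\kappa(\theta)t}\,\Phi_\theta(u)\qquad(t\ge0).$$

*Proof.* (a) Where $U\le M$, the bracket in (11) is nonnegative and the weight is nondecreasing in $\theta$. Where $U>M$, the bracket is nonpositive and the weight is decreasing in $\theta$.

(b) Write $w=e^{\theta(M-U)}$, and fix an open ball $D$ around $z^*$ on which $U<h$. By (10) and continuity, each point $z$ has an open ball $D_z\ni z$ such that the open set
$$O_z=\{U<h+\inf\nolimits_{D_z}U\}$$
contains $D_z$ and a path from $z$ to $z^*$. It also contains $D$. Thus $D_z$ is joined to $D$ by a finite chain of overlapping balls in $O_z$.

Let $u\in H^1_{\rm loc}$ take values in $[0,1]$. For two consecutive balls $B,B'$ of the chain,
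$$|B\cap B'|\,(u_B-u_{B'})^2\le2\int_B(u-u_B)^2+2\int_{B'}(u-u_{B'})^2.$$
Applying Lemma 1(a) along the chain gives $\int_{D_z}(u-u_D)^2\le C_z\int_{O_z}|\nabla u|^2$. Since $\sup_{D_z}w\le e^{\theta h}\inf_{O_z}w$,
$$\int_{D_z}(u-u_D)^2w\le C_z\,e^{\theta h}\int|\nabla u|^2w.$$
Finitely many $D_z$ cover the compact set $\{U\le M\}$. Take $a=u_D$ in (11) and discard the nonpositive integral over $\{U>M\}$. This gives
$$\Phi_\theta(u)\le Ce^{\theta h}\int|\nabla u|^2w.$$

For Borel $u$ and $t>0$, apply this to $P_t^\theta u$. By Lemma 1(b),
$$\frac d{dt}\Phi_\theta(P_t^\theta u)=-\frac2\theta\int|\nabla P^\theta_tu|^2w\le-\kappa(\theta)\,\Phi_\theta(P_t^\theta u).$$
So $e^{\kappa(\theta)t}\Phi_\theta(P^\theta_tu)$ is nonincreasing in $t$. ∎

**Theorem 2.** Let Assumptions 1–3 hold, and let $c_\gamma^2/c_\alpha>2H$. For either algorithm, $x^k\Rightarrow\pi$. Moreover, for every $i$ and every bounded continuous $f_i:\mathbb R^d\times\mathbb R^d\to\mathbb R$,
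$$\lim_{k\to\infty}\mathbb E\,f_i(x_i^k,s_i^k)=\int f_i(z_i,\bar z)\,\pi(dz).$$

*Proof.* By Lemma 2, $s_i^k-\bar x^k\to0$ in probability, so the second claim follows from the first. For the first, it suffices to show that
$$\liminf_{K\to\infty}\mathbb Ef(x^K)\ge\pi(f)\tag{12}$$
for every Lipschitz $f:\mathbb R^N\to[0,1]$, since (12) then also applies to $1-f$.

Put $c=c_\gamma^2/c_\alpha$ and fix $h\in(H,c/2)$. For large $K$, let $\ell=\log K$ and $k=\lceil\sqrt K\rceil$. For $k\le j\le K$, define
$$\theta_j=\frac{2\alpha_j}{\gamma_j^2}=\frac2c\log\log j,\qquad t_j=\sum_{l=k}^{j-1}\alpha_l,\qquad T=t_K.$$
Then
$$T\sim\tfrac12c_\alpha\ell,\qquad e^{\theta_K}=\ell^{2/c},\qquad0\le\theta_K-\theta_k\le2/c.\tag{13}$$
Define functions with values in $[0,1]$ by $u_K=f$ and $u_j=P^{\theta_j}_{\alpha_j}u_{j+1}$. Put $a_K=\pi_{\theta_k}(u_k)$.

Finally, let $\zeta$ be uniform on the ball $\{|z|\le1/\ell\}$ and independent of everything else, and put $Y_0=x^k+\zeta$. Then $Y_0$ has a density bounded by $C\ell^N$, and $\mathbb E|Y_0|^2\le C$.

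*Step 1: $\mathbb Ef(x^K)-\mathbb Eu_k(Y_0)\to0$.*

Using independent Brownian bridges, construct $W$ on $[0,T]$ with $W_{t_{j+1}}-W_{t_j}=\sqrt{\alpha_j}\,\iota^j$. By noise condition (b), $W$ is a Brownian motion in the filtration generated, for $t\in[t_j,t_{j+1})$, by $\zeta$, $\mathcal H^j$ and $W|_{[0,t]}$.

On this interval set $b_t=b^j:=\mathbb E[p^j\mid\mathcal H^j]$ and $\sigma_t=\sqrt{2/\theta_j}$. Let $X$ and $Y$ be as in Lemma 1(c). By the Markov property, $\mathbb Ef(X_T)=\mathbb Eu_k(Y_0)$.

By (2),
$$Y_{t_j}=x^j+\zeta+\sum_{l=k}^{j-1}\alpha_l\,(p^l-b^l+\varsigma^l).$$
The terms in parentheses are martingale differences, with bounded second moments by Lemma 2. So the sum has second moment $O(1/k)$. The same bound holds for $Y_t-Y_{t_j}$ when $t\in[t_j,t_{j+1})$. For such $t$, Lemma 2 and the Lipschitz continuity of $\nabla U$ give
$$\mathbb E|b_t-\nabla U(Y_t)|^2\le2\,\mathbb E|p^j-\nabla U(x^j)|^2+C\,\mathbb E|Y_t-x^j|^2\le C\ell^{-2}.$$
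By Lemma 1(c) and (13),
$$|\mathbb Ef(Y_T)-\mathbb Eu_k(Y_0)|^2\le C\theta_KT\ell^{-2}\to0.$$
Since $\mathbb E|Y_T-x^K|^2\le C\ell^{-2}$ and $f$ is Lipschitz, Step 1 follows.

*Step 2: $\mathbb Eu_k(Y_0)-a_K\to0$.*

Fix $R>0$ and take $M=cN+\max_{|z|\le R}U(z)$ in (11). The two parts of Lemma 3 give
$$\Phi_{\theta_j}(u_j)\le e^{-\kappa(\theta_j)\alpha_j}\,\Phi_{\theta_{j+1}}(u_{j+1}).$$
Also $\Phi_{\theta_K}(f)\le e^{\theta_KM}\int e^{-U}$, and $\kappa$ is decreasing. Iterating, and using (13) and $2h<c$, we get
$$\Phi_{\theta_k}(u_k)\le C\,\ell^{2M/c}\exp\Big(-\frac{\ell^{1-2h/c}}{C_R\log\ell}\Big)\to0.$$
The term subtracted in (11) is at most $\int e^{M-U}$. Therefore
$$\int(u_k-a_K)^2\,e^{\theta_k(M-U)}\,dz\le C_R.$$
On $\{|z|\le R\}$ the weight is at least $e^{\theta_kcN}\ge(\ell/2)^{2N}$, while the density of $Y_0$ is at most $C\ell^N$. Hence
$$\mathbb E\,(u_k(Y_0)-a_K)^2\le C_R\,\ell^{-N}+\mathbb E|Y_0|^2/R^2.$$
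The left side does not depend on $R$. Let $K\to\infty$ and then $R\to\infty$.

*Step 3: $\liminf a_K\ge\pi(f)$.*

By the invariance in Lemma 1(b), and because $U\ge0$,
$$\int u_je^{-\theta_jU}=\int u_{j+1}e^{-\theta_jU}\ge\int u_{j+1}e^{-\theta_{j+1}U}.$$
Iterating and using (13), we get
$$a_K\ge\pi_{\theta_k}\big(fe^{-(\theta_K-\theta_k)U}\big)\ge\pi_{\theta_k}\big(fe^{-2U/c}\big).$$
The right side tends to $\pi(fe^{-2U/c})$, which equals $\pi(f)$ because $\pi$ is carried by $\{U=0\}$.

The three steps together prove (12). ∎

By Theorem 2, the distance from $x^k$ to $\{U=0\}$ tends to zero in probability. For Algorithm 2, this is the set of social optima. For Algorithm 1, it is the set of global minimizers of the potential, which are Nash equilibria. No claim is made about the weak limit of Algorithm 1 in a game without a potential.

**Remark 1 (comparison with [1]).** The proof in [1] ends by applying the theorem of [6], restated as [1, Lemma 4]. That theorem requires the drift to be the gradient of the function defining $\pi$, and it requires $c_\gamma^2/c_\alpha>K_0$. Neither condition appears in [1, Theorem 2].

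Whenever that theorem applies to the stacked vector $x^k$, so does Theorem 2. Conditions (e) and (f) of [1, Assumption 4] imply our Assumption 3(a), and its conditions (a) and (d) give our 3(b) and 3(c), with $\theta=2/\epsilon^2$. The Appendix shows that $K_0\ge3H$. The Laplacian bound and the gradient-dissimilarity condition of [1] are not needed.

The agent-by-agent application made in [1] is valid when $F_i(x)=\nabla G(x_i)$ for the common function $G$. This is the case $U(x)=\sum_iG(x_i)$ of Theorem 2. Moving one block at a time shows that the depth of $U$ is at most that of $G$. Each $x_i^k$ then converges weakly to the Gibbs limit of $G$, as asserted in [1].

## V. Examples

This section shows why the statements of [1] had to be corrected. In both examples $n=2$, $d=1$, the two agents are always linked, and $\varsigma^k=0$.

**Example 1 ([1, Theorem 2] fails as printed).** Let
$$g_1(x,y)=\tfrac12x^2+2y,\qquad g_2(x,y)=\tfrac12x^2-2y,$$
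and take the common function $G=\frac12(g_1+g_2)=\frac12x^2$. The gradients are Lipschitz and differ from those of $G$ by constants. Assumptions 1–3 of [1] all hold, and the Gibbs limit of $G$ is $\delta_0$. The social cost is $\frac12(x_1^2+x_2^2)$, so the social optimum is also the origin.

In Algorithm 1, however, $p_1^k=x_1^k+1$ and $p_2^k=x_2^k-1$. Thus $e_k=\mathbb E|x^k-(-1,1)|^2$ satisfies
$$e_{k+1}=(1-\alpha_k)^2e_k+2\gamma_k^2.$$
Since $\sum\alpha_k=\infty$ and $\gamma_k^2/\alpha_k\to0$, we get $e_k\to0$ for every choice of the step-size constants. For $f_1(x,y)=\min\{1,|x|\}$, it follows that $\mathbb Ef_1(x_1^k,s_1^k)\to1$, whereas [1, Theorem 2] predicts $0$.

Theorem 2 gives the correct limit, with $U=\frac12|x-(-1,1)|^2$ and $H=0$. It also shows that Algorithm 2 converges to the origin in this game.

**Example 2 ([1, Theorem 1] needs a stability condition).** Let $g_1=g_2=G=-\frac12x^2$, so that Assumptions 1 and 2 of [1] hold. Take $x_1^0\ne x_2^0$, $\alpha_0>0$, and $\alpha_k=1/k$ for $k\ge1$. Then $\mathbb E(x_1^k-x_2^k)=k\delta$ for all $k\ge1$ and some $\delta\ne0$. The means $e_k=\mathbb E(s_1^k-s_2^k)$ satisfy
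$$e_{k+1}=(1-2\beta_{k+1})(e_k+\delta),$$
so they cannot tend to zero. The variables $s_1^k-s_2^k$ are Gaussian, so they do not tend to zero even in probability.

## VI. Conclusion

The weak convergence theorem of [1] is false as printed. It holds when the Gibbs measures are built from the potential of the game and $c_\gamma^2/c_\alpha$ exceeds twice the depth of that potential. The proof consists of a second-moment recursion, one change of measure and the decay of a truncated variance. With gradient tracking, the same proof gives convergence to the social optimum.

## Appendix: The Constant of the Centralized Annealing Theorem

This comparison is used only in Remark 1. The constant of [6], taken from [7], is
$$K_0=\tfrac32\sup_{z,z'}\big(V(z,z')-2U(z')\big).$$
Here $z$ and $z'$ range over the stationary points of $U$, and $V(z,z')$ is the infimum of $\frac12\int|\dot\phi+\nabla U(\phi)|^2dt$ over paths from $z$ to $z'$.

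Integrate the inequality $\frac12|\dot\phi+\nabla U(\phi)|^2\ge2\frac d{dt}U(\phi)$ up to the time at which $U(\phi)$ is largest. This gives $V(z,z^*)\ge2(E(z)-U(z))$. Hence $K_0\ge3(E(z)-U(z))$ for every stationary $z$.

For arbitrary $z$, the gradient flow from $z$ accumulates at a stationary point $z'$ with $U(z')\le U(z)$ and $E(z)\le\max\{U(z),E(z')\}$. So $E(z)-U(z)\le E(z')-U(z')$, and therefore $K_0\ge3H$.
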